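\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{Algorithm-Free Generalization Certificates\\ Are PAC-Bayesian after Subsampling}
\author{Claude}
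\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PAC-Bayes bound for a posterior over data distributions passes, by data processing, to every network trained on a draw from that posterior. We prove a converse. Suppose that a posterior built from $n$ i.i.d.\ examples satisfies $n\,\kl(\text{training risk}\,\|\,\text{true risk})\le k$ for every distribution, learning algorithm and bounded loss. The bound may hold only in expectation and may have any proof. Apply the posterior to a random $n$-subset of $N\ge n^2$ examples, which leaves the law of its output unchanged. Then every $B$-bit model trained on it has expected relative entropy $\mathcal{O}((k+1)\ln B)$ to a sample-independent prior. The logarithm is necessary, and the conclusion can fail when $N$ is of order $n^2/\ln n$. For certificates that hold for single draws at every confidence level, we determine the best constant $k$ exactly. In that case one distribution-free prior achieves relative entropy $k+1$ once $N$ is about $n^{3/2}$, and this exponent is also optimal. As a consequence, no posterior with such a certificate supports PAC learning of a single threshold neuron. The Dirichlet process posterior, recently proposed for this purpose, has no such certificate.
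\end{abstract}

\section{Introduction}

Generalization bounds for deep networks usually have to be derived again for each architecture and optimizer. \citet{vashishtha2026} proposed a way around this. First turn the sample $S$ into a posterior $\cQ(S)$ over data distributions, then train on a draw from it. If $\cQ(S)$ is close in relative entropy to a prior $\cP_0$, the PAC-Bayes theorem \citep{mcallester1999,maurer2004} and the Data Processing Inequality give
\begin{equation}\label{eq:intro}
n\,\kl\big(\hat R_S(\pi_n)\,\|\,R(\pi_n)\big)\le K(S)+\ln\tfrac1\delta
\qquad\text{with probability at least }1-\delta .
\end{equation}
Here $\pi_n$ is the law of the trained parameters, and the complexity term $K(S)$ is the same for every learning algorithm and every bounded loss. We call such a bound an \textbf{algorithm-free certificate}. This paper asks which posteriors have one.

\paragraph{Two Gaps in the Data-Space Program.}
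\begin{enumerate}
\item \textbf{The proposed instance fails.} \citet{vashishtha2026} takes $\cQ(S)$ to be a Dirichlet process (DP) posterior and evaluates the divergence on a finite partition. The resulting bound is false for general algorithms (Proposition~\ref{prop:dp}).
\item \textbf{Other routes have not been excluded.} A posterior with huge relative entropy might satisfy \eqref{eq:intro} for a different reason, and earlier work points that way. Expected risks involve only the joint law of the output and \emph{one} example. An output can be independent of each example and still carry order $n$ bits about the sample \citep{harutyunyan2022}. Moreover, generalization under arbitrary post-processing does not compose \citep{nissim2018}, whereas relative entropies add over independent runs.
\end{enumerate}

\paragraph{Core Thesis: The Certificate Itself Bounds Information.}
We show that the information a certificate fails to detect is dispensable. Random subsampling removes it without changing the law of the output under any distribution. What remains is bounded by the size of the certificate, up to a logarithm.

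\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Informal Statement of the Main Result (Theorem~\ref{thm:main}).}
\emph{Suppose that \eqref{eq:intro} holds for all i.i.d.\ data, all algorithms and all bounded losses, with $\E K(S)\le k$. Run the same procedure on a random $n$-subset of $N\ge n^2$ examples, and let $\pi_N$ be the resulting posterior over $B$-bit parameters. For every data distribution there is a data-space prior whose push-forward $\pi_0$ satisfies}
\[
\E\,\KL(\pi_N\,\|\,\pi_0)=\mathcal{O}\big((k+1)\ln B\big).
\]
}}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A Converse to Data Processing.} For every statistical task, the best algorithm-free certificate and the best PAC-Bayes divergence agree up to a logarithmic factor and a squaring of the sample size (Theorem~\ref{thm:main}).
\item \textbf{The Exact Single-Draw Constant.} A single-draw certificate of size $k$ exists if and only if one prior dominates all the sampling laws of the posterior within a factor $e^k$ (Theorem~\ref{thm:exact}).
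\item \textbf{A Barrier for Every Proof Technique.} A posterior with a finite certificate can support PAC learning only of classes of finite Littlestone dimension (Corollary~\ref{cor:littlestone}).
\item \textbf{Sharpness.} The factor $\ln B$ and the subsampling exponents $2$ and $3/2$ cannot be improved (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Formal Setting and the Data-Space Dilemma}

\subsection{Statistical Learning Setup}
Let $\cZ$ be a standard Borel space, let $n\ge2$, and let $S=(z_1,\dots,z_n)\sim\cD^n$. A \emph{data-space posterior} is a Markov kernel $\cQ$ from $\cZ^n$ to a standard Borel space $\Omega$. The motivating case is the space $\Omega=\mathcal{M}_1(\cZ)$ of probability measures, into which every other choice embeds when $|\cZ|\ge2$. We require neither symmetry nor Bayes' rule. We write $W\sim\cQ(S)$ for a draw, and call
\[
\cQ_\cD:=\E_{S\sim\cD^n}\,\cQ(S)
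\]
its \emph{sampling law}.

A \emph{learning algorithm} is a measurable map $\cA:\Omega\to\Theta$, where $\Theta$ is a finite set of any size. This covers every network stored in finite precision. We say that $\cA$ has \emph{$B$ bits} if $|\Theta|\le2^B$. A \emph{loss} is a measurable map $\ell:\Theta\times\cZ\to[0,1]$. The risks are $R(\theta)=\E_{z\sim\cD}\ell(\theta,z)$ and $\hat R_S(\theta)=\frac1n\sum_i\ell(\theta,z_i)$. They extend by averaging to the push-forward $\pi_n=\cA_\#\cQ(S)$.

\subsection{Classical PAC-Bayes Bounds}
Let $\kl(a\|b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$. For a prior $\cP_0$ on $\Omega$ that does not depend on $S$, data processing gives $\KL(\pi_n\|\cA_\#\cP_0)\le\KL(\cQ(S)\|\cP_0)$. The bound of \citet{maurer2004} then yields \eqref{eq:intro} with
\[
K(S)=\KL(\cQ(S)\,\|\,\cP_0)+\ln(2\sqrt n).
\]
The prior may depend on $\cD$. The expected divergence is smallest for $\cP_0=\cQ_\cD$, where it equals the mutual information $I(W;S)$ \citep{catoni2007}.

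\subsection{The Dirichlet Process Posterior Has No Certificate}

\begin{proposition}[Overfitting from a DP Draw]\label{prop:dp}
Let $\cZ=[0,1]\times\{0,1\}$, and under $\cD$ let $x$ be uniform and $y=1$. Let $\cQ(S)$ be the posterior of any prior $\mathcal{DP}(\alpha,F_0)$. For every $\epsilon\in(0,1)$ there is a learning algorithm whose zero-one risks satisfy $\hat R_S(\pi_n)\le\epsilon$ and $R(\pi_n)\ge1-\epsilon$ almost surely.
\end{proposition}
The proof is in Appendix~\ref{app:dp}.

\paragraph{Interpretation.}
This contradicts Theorem~4 of \citet{vashishtha2026}. Projection onto a partition gives a \emph{lower} bound on the data-space divergence, while that argument needs an upper bound. The argument is valid for algorithms that see only the cell masses. We do not use that paper's results below.

\section{Algorithm-Free Certificates}

\subsection{Averaged and Single-Draw Certificates}

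\begin{definition}[Averaged Certificate]\label{def:avg}
$\cQ$ has an \emph{averaged certificate of size $k$} if, for all $\cD$, $\cA$ and $\ell$,
\[
n\,\kl\big(\E\hat R_S(\pi_n)\,\big\|\,\E R(\pi_n)\big)\le k .
\]
\end{definition}

This is a weak requirement. Suppose that \eqref{eq:intro} holds for all $\cD,\cA,\ell,\delta$, with $\sup_\cD\E K(S)\le k$. Integrating over $\delta$ and using the joint convexity of $\kl$ gives an averaged certificate of size $k+1$.

A bound $\sup_\cD I(W;S)\le k$ gives one of size $k$. Indeed, by convexity, data processing and independence, as in \citet{bu2020},
\begin{equation}\label{eq:forward}
n\,\kl\big(\E\hat R_S(\pi_n)\,\big\|\,\E R(\pi_n)\big)\le\sum_{i=1}^nI(W;z_i)\le I(W;S).
\end{equation}

The second notion concerns the model that is actually drawn. Here we let the loss $\ell(\theta,z,\xi)$ use noise: each example comes with an independent uniform variable $\xi\in[0,1]$ that $\cQ$ does not see. Write $\kl_+(a\|b)=\kl(a\|b)\one\{a<b\}$.

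\begin{definition}[Single-Draw Certificate]
$\cQ$ has a \emph{single-draw certificate of size $k\ge0$} if, for all $\cD$, $\cA$, noisy losses $\ell$ and $\delta\in(0,1)$, the model $\theta=\cA(W)$ satisfies
\[
\Pr\Big[n\,\kl_+\big(\hat R_S(\theta)\,\|\,R(\theta)\big)>k+\ln\tfrac1\delta\Big]\le\delta .
\]
\end{definition}

\subsection{Subsampled Posteriors}

\begin{definition}[Subsampled Posterior]
For $N\ge n$ and $S\in\cZ^N$, let $\cQ^N(S)=\E_T\,\cQ(S_T)$, where $T$ is a uniformly random $n$-tuple of distinct indices in $[N]$.
\end{definition}

If $S\sim\cD^N$, then $S_T\sim\cD^n$. Thus $\cQ^N$ and $\cQ$ have exactly the same sampling law $\cQ_\cD$. Every guarantee about the true risk of a downstream model carries over unchanged, and a draw from $\cQ^N$ costs one call to $\cQ$.

\section{Converse PAC-Bayes Theory}

\subsection{From Certificates to Relative Entropy}

\begin{theorem}[Converse to Data Processing]\label{thm:main}
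Let $\cQ$ have an averaged certificate of size $k$. Let $N\ge n^2$ and $B\ge1$, let $\cD$ be any distribution, and let $S\sim\cD^N$.
\begin{enumerate}
\item[(i)] \textbf{Parameter space.} For every $B$-bit learning algorithm $\cA$,
\[
\E\,\KL\big(\cA_\#\cQ^N(S)\,\big\|\,\cA_\#\cQ_\cD\big)\le25(k+1)\log_2(4B)+1 .
\]
\item[(ii)] \textbf{Data space.} Almost surely $\cQ^N(S)\ll\cQ_\cD$. For $W\sim\cQ^N(S)$, the information density $\iota=\ln\frac{d\cQ^N(S)}{d\cQ_\cD}(W)$ satisfies
\[
\E\min\{\iota_+,B\}\le25(k+1)\log_2(4B).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Fix a pool of $M\ge n^2$ examples and apply the certificate to the uniform distribution on the pool. As the loss of a model at a point, take the posterior probability that the point was used in training. This shows that two independent guesses of the training set, drawn given the model, share only $\mathcal{O}((k+1)/\ln(1+M/n^2))$ points on average.

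Now regard the pool as a selection from a larger pool of size $mM$. The information that the model carries about this selection is at most the overlap times $\mathcal{O}(\ln m)$. When $m\approx M/n^2$, the two logarithms cancel. Squaring $M/n^2$ therefore costs only $\mathcal{O}(k+1)$ nats. After $\log_2B$ squarings the overlap is $\mathcal{O}((k+1)/B)$, and the Efron--Stein inequality bounds the remaining information. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\paragraph{Equivalence for Every Task.}
A \emph{task} is any requirement on the sampling laws of a $B$-bit output, such as low risk with high probability on a family of distributions. Among procedures that solve it from $n$ examples, let $\mathrm{cert}(n)$ be the infimum of the averaged certificate size. Let $\mathrm{info}(n)$ be the infimum of $\sup_\cD I(W;S)$. Then \eqref{eq:forward} and Theorem~\ref{thm:main} give
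\[
\mathrm{cert}(n)\le\mathrm{info}(n),\qquad
\mathrm{info}(n^2)\le25\big(\mathrm{cert}(n)+1\big)\log_2(4B)+1 .
\]
A lower bound on the information needed for a task is therefore a lower bound on every algorithm-free certificate for it.

\begin{remark}[Bounds on the Gap]\label{rem:cmi}
Suppose only that $\E[\hat R_S(\pi_n)-R(\pi_n)]\le\gamma$ for all $\cD,\cA,\ell$. A posterior that publishes one example satisfies this with $\gamma=1/n$, so the relative entropy can be infinite. The proof still bounds the distribution-free conditional mutual information of \citet{steinke2020}: for $N\ge n^2$, we have $\mathrm{CMI}(\cQ^N)\le11(n\gamma+1)$. Under Definition~\ref{def:avg}, it gives $\mathrm{CMI}(\cQ^N)\le16(k+1)$.
\end{remark}

\subsection{The Exact Single-Draw Certificate}

For single draws the logarithm disappears, and the prior no longer depends on $\cD$.

\begin{theorem}[Exact Characterization]\label{thm:exact}
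\leavevmode
\begin{enumerate}
\item[(i)] $\cQ$ has a single-draw certificate of size $k$ if and only if there is a probability measure $\cP_0$ on $\Omega$ such that
\begin{equation}\label{eq:dom}
\cQ_\cD\le e^k\,\cP_0\qquad\text{for every }\cD .
\end{equation}
\item[(ii)] In that case, for every $N>2n$ and every $\cD$,
\[
\ln\E_{S\sim\cD^N}\exp\Big(\KL\big(\cQ^N(S)\,\|\,\cP_0\big)\Big)\le k+\frac{n^3}{N(N-2n)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (i) identifies the best $k$ as the logarithm of the total mass of $\sup_\cD\cQ_\cD$. This is the minimax coding regret of \citet{shtarkov1987} for the family of sampling laws. By part (ii), once $N\ge n^{3/2}+2n$, the PAC-Bayes divergence is at most $k+1$ in expectation, and at most $k+1+\ln(1/\delta)$ with probability $1-\delta$.

\subsection{What Certified Posteriors Can Learn}

\begin{corollary}[Learnability Barrier]\label{cor:littlestone}
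Let $\mathcal{H}$ be a class of binary classifiers on a countable domain. Suppose that for all $\epsilon,\beta>0$ there are a sample size, a posterior with a finite averaged certificate, and a measurable map from its draws to classifiers, which together achieve error at most $\epsilon$ with probability $1-\beta$ on every $\mathcal{H}$-realizable distribution. Then $\mathcal{H}$ has finite Littlestone dimension.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Thresholds on the rationals have infinite Littlestone dimension, so a single neuron is already excluded. \citet{livni2020} showed that PAC-Bayes bounds cannot account for the learnability of thresholds. The corollary shows that the obstruction applies to \eqref{eq:intro} with $\sup_\cD\E K(S)<\infty$, however that bound is derived.

Conversely, every class of finite Littlestone dimension has a learner with bounded mutual information on realizable distributions \citep{pradeep2022}. By \eqref{eq:forward}, that learner has a finite certificate on those distributions.

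\section{The Role of the Pool Size and the Model Size}

Let $I_N=I(W;S)$ for $S\sim\cD^N$ and $W\sim\cQ^N(S)$. Every prior, including one that depends on $\cD$, has expected divergence at least $I_N$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Each of the following holds for some $\cZ$, $\cQ$ and $\cD$ that do not depend on $N$.
\begin{enumerate}
\item[(i)] For all large $n$: $\cQ$ has $\mathcal{O}(n\ln n)$ output bits and an averaged certificate of size $1$, but $I_N\ge n$ whenever $n\le N\le n^2/(200\ln n)$.
\item[(ii)] For all $n$ and all integers $k,L\ge1$: $\cQ$ has $B=k2^L+1$ output bits and an averaged certificate of size $16k$, but $I_N\ge kL\ln2-\ln N$ for all $N\ge n$.
\item[(iii)] For all $n$: $\cQ$ has a single-draw certificate of size $\ln2$, but $I_N\ge\frac{n^3}{16N^2}-\ln(e\sqrt N)$ for all $N\ge n$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sharp}.

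\paragraph{The Pool Size.}
In example (i), Theorem~\ref{thm:main} gives $I_N=\mathcal{O}(\ln n)$ at $N=n^2$. The information thus falls from linear to logarithmic while $N$ grows by only a logarithmic factor. The case $N=n$ shows that the converse is false without subsampling. Example (iii) shows that the term $n^3/N^2$ in Theorem~\ref{thm:exact} has the right order.

\paragraph{The Model Size.}
In example (ii), with $k$ and $N$ fixed, $I_N\ge(1-o(1))\,k\ln B$ as $B\to\infty$. So a certificate can be independent of the model size when the relative entropy is not. By Theorem~\ref{thm:main}, this logarithm is the largest possible saving.

\section{Discussion and Related Work}

\begin{table}[h]
\centering
\caption{\textbf{The two converses.} Constant factors are omitted.}
\medskip
\begin{tabular}{lllll}
\toprule
\textbf{Certificate of size $k$} & \textbf{Prior} & \textbf{Expected KL} & \textbf{Sufficient $N$} & \textbf{Can fail at $N$}\\
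\midrule
Averaged & depends on $\cD$ & $(k+1)\ln B$ & $n^2$ & $n^2/\ln n$\\
Single-draw & distribution-free & $k+1$ & $n^{3/2}$ & $n^{3/2}/\sqrt{\ln n}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with Post Hoc Generalization.}
Generalization that survives all post-processing was defined by \citet{cummings2016}. \citet{alabdulmohsin2015} and \citet{ligett2019} characterize versions of it through the dependence of the output on a single example. Those criteria do not bound the dependence on the whole sample, which is what PAC-Bayes requires. The negative results of \citet{nissim2018} and \citet{harutyunyan2022} exploit this difference, and our example (i) adapts their idea of masking a sample with its own randomness. To our knowledge, Theorem~\ref{thm:main} is the first general passage from a single-example guarantee to a whole-sample information bound of nearly the same size.

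\paragraph{Comparison with Equivalences among Stability Notions.}
Privacy, replicability, total variation stability and bounded information are known to be equivalent in various senses, usually at some cost in sample size \citep{bun2023,kalavasis2023,moran2023}. Each of these notions constrains the law of the output given the whole sample. Our hypothesis concerns only training and test risks. \citet{attias2024} prove both information lower bounds and tracing attacks for convex optimization. Our proof gives a generic reduction: large information after subsampling forces the membership attack of Lemma~\ref{lem:overlap} to succeed on some empirical distribution.

\paragraph{Connection to Conditional Mutual Information.}
The array in Lemma~\ref{lem:scales} is the supersample of \citet{steinke2020} with $m$ columns. \citet{haghifam2020} introduced that version and showed that, for finite outputs, its information converges to $I(W;S)$ as $m\to\infty$. Bounding information by leave-one-out terms follows \citet{feldman2018}. The new steps are the overlap bound, which improves with the logarithm of the pool size, and its use on doubly exponentially growing pools.

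\paragraph{Connection to Maximal Leakage and Shtarkov Sums.}
\citet{esposito2021} bound generalization by the log-mass of $\sup_S\cQ(S)$. Theorem~\ref{thm:exact} shows that the exact quantity takes the supremum over distributions instead. In example (iii), the former is $n-\mathcal{O}(\ln n)$ and the latter is at most $\ln 2$. The sufficiency of \eqref{eq:dom} is an exponential tilting argument of the kind used by \citet{grunwald2019}. Our contributions there are its necessity and the $n^{3/2}$ law.

\section{Conclusion and Future Horizons}

Bounding a divergence in data space and applying data processing is a complete method for algorithm-free certification, up to subsampling and a logarithm. Its limits are therefore shared by every other method. A certificate of the form \eqref{eq:intro} that allows a network class to be learned must restrict the distribution, the algorithm or the loss, or have a complexity term whose mean is unbounded over distributions.

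\paragraph{Limitations and Theoretical Boundaries.}
\begin{enumerate}
\item \textbf{Oracle Prior.} The prior in Theorem~\ref{thm:main} depends on $\cD$. The theorem describes what certificates imply, and does not compute one from data.
\item \textbf{Form of the Hypotheses.} Both theorems use the $\kl$ form of the bound; see Remark~\ref{rem:cmi}. Theorem~\ref{thm:exact} also uses very small values of $\delta$ and the coefficient $1$ on $\ln(1/\delta)$.
\item \textbf{Scope of Sharpness.} The exponents $2$ and $3/2$ are optimal for subsampling. We do not show that they are optimal among all transformations that preserve the sampling laws.
\end{enumerate}

\paragraph{Future Horizons.}
The last point leaves a concrete question. Is there a task that has a constant-size certificate with $n$ examples, but requires $n^{2-o(1)}$ examples for any procedure with polylogarithmic information?

\begin{thebibliography}{99}\small
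\bibitem[Alabdulmohsin(2015)]{alabdulmohsin2015} I.~Alabdulmohsin. Algorithmic stability and uniform generalization. \emph{NeurIPS}, 2015.
\bibitem[Alon et~al.(2019)]{alon2019} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem[Attias et~al.(2024)]{attias2024} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. \emph{ICML}, 2024.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bu et~al.(2020)]{bu2020} Y.~Bu, S.~Zou, and V.~V. Veeravalli. Tightening mutual information-based bounds on generalization error. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem[Bun et~al.(2023)]{bun2023} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
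\bibitem[Catoni(2007)]{catoni2007} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem[Cummings et~al.(2016)]{cummings2016} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth, and Z.~S. Wu. Adaptive learning with robust generalization guarantees. \emph{COLT}, 2016.
\bibitem[Esposito et~al.(2021)]{esposito2021} A.~R. Esposito, M.~Gastpar, and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[Feldman and Steinke(2018)]{feldman2018} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem[Ferguson(1973)]{ferguson1973} T.~S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1973.
\bibitem[Gr\"unwald and Mehta(2019)]{grunwald2019} P.~Gr\"unwald and N.~Mehta. A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. \emph{ALT}, 2019.
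\bibitem[Haghifam et~al.(2020)]{haghifam2020} M.~Haghifam, J.~Negrea, A.~Khisti, D.~M. Roy, and G.~K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. \emph{NeurIPS}, 2020.
\bibitem[Harutyunyan et~al.(2022)]{harutyunyan2022} H.~Harutyunyan, G.~Ver~Steeg, and A.~Galstyan. Formal limitations of sample-wise information-theoretic generalization bounds. arXiv:2205.06915, 2022.
\bibitem[Impagliazzo et~al.(1989)]{ill1989} R.~Impagliazzo, L.~Levin, and M.~Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
\bibitem[Kalavasis et~al.(2023)]{kalavasis2023} A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. \emph{ICML}, 2023.
\bibitem[Ligett and Shenfeld(2019)]{ligett2019} K.~Ligett and M.~Shenfeld. A necessary and sufficient stability notion for adaptive generalization. \emph{NeurIPS}, 2019.
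\bibitem[Livni and Moran(2020)]{livni2020} R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. \emph{NeurIPS}, 2020.
\bibitem[Maurer(2004)]{maurer2004} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
\bibitem[McAllester(1999)]{mcallester1999} D.~McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.
\bibitem[Moran et~al.(2023)]{moran2023} S.~Moran, H.~Schefler, and J.~Shafer. The Bayesian stability zoo. \emph{NeurIPS}, 2023.
\bibitem[Nissim et~al.(2018)]{nissim2018} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
\bibitem[Pradeep et~al.(2022)]{pradeep2022} A.~Pradeep, I.~Nachum, and M.~Gastpar. Finite Littlestone dimension implies finite information complexity. \emph{ISIT}, 2022.
\bibitem[Shtarkov(1987)]{shtarkov1987} Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 1987.
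\bibitem[Steinke and Zakynthinou(2020)]{steinke2020} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem[Vashishtha(2026)]{vashishtha2026} S.~Vashishtha. Dimension-free PAC-Bayes generalization for deep neural networks via Dirichlet processes. arXiv:2610.21340, 2026.
\end{thebibliography}

\appendix
\section{Complete Mathematical Proofs}

We use two standard facts.

\emph{Tensorization.} Let $f$ be a function of independent variables, and let a subscript $j$ denote integration over the $j$th variable only. Then $\Var f\le\sum_j\E\Var_jf$. For $f\ge0$, also $\Ent f\le\sum_j\E\Ent_jf$, where $\Ent f=\E f\ln f-\E f\ln\E f$ \citep[Chapters 3 and 4]{boucheron2013}.

\emph{Finite partitions.} Fix refining finite partitions that generate the $\sigma$-algebra of $\Omega$, and probability measures $\mu,\nu$ on $\Omega$. The relative entropy and total variation computed on these partitions increase to their values on $\Omega$. The ratios of cell masses converge $\mu$-almost surely to $d\mu/d\nu$, taken to be $+\infty$ on the singular part. The map sending $W$ to its cell is a learning algorithm in our sense.

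\subsection{Proof of Proposition~\ref{prop:dp} (Overfitting from a DP Draw)}\label{app:dp}

Let $\tau=\epsilon/(\alpha+n)$, and cut $[0,1]$ into $m\ge1/(\epsilon\tau)$ equal intervals. Given a measure $W$, predict $1$ on the intervals to which its $x$-marginal gives mass at least $\tau$, and $0$ elsewhere. There are at most $1/\tau$ such intervals, so the true risk is at least $1-1/(m\tau)\ge1-\epsilon$.

A posterior draw has the form $\sum_iw_i\delta_{z_i}+w_0W'$ with $(w_1,\dots,w_n,w_0)\sim\mathrm{Dir}(1,\dots,1,\alpha)$ \citep{ferguson1973}. The example $z_i$ is misclassified only if $w_i<\tau$. This has probability $1-(1-\tau)^{\alpha+n-1}\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Converse to Data Processing)}\label{app:main}

Fix a learning algorithm $\cA$, for now with any finite range $\Theta$. For $x\in\cZ^n$, let $q(\cdot|x)$ be the mass function of $\cA_\#\cQ(x)$. For a pool $s\in\cZ^M$, let $T$ be a uniform $n$-tuple of distinct indices in $[M]$, and define
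\[
f_M(\theta|s)=\E_T\,q(\theta|s_T),\qquad
p_j(\theta|s)=\frac{\E_T[q(\theta|s_T)\one\{j\in T\}]}{f_M(\theta|s)} .
\]
If $f_M(\theta|s)=0$, set $p_j(\theta|s)=n/M$. In all cases $p_j\in[0,1]$ and $\sum_jp_j=n$. Define the \emph{overlap}
\[
V(s)=\sum_\theta f_M(\theta|s)\sum_{j=1}^Mp_j(\theta|s)^2,\qquad v_M=\sup_{s\in\cZ^M}V(s).
\]

\begin{lemma}[The Certificate Bounds the Overlap]\label{lem:overlap}
For $M\ge n^2$, we have $v_M\le2(k+1)/\ln(1+M/n^2)$.
\end{lemma}

\begin{proof}
Fix $s$. If $s_j=s_{j'}$, then exchanging $j$ and $j'$ preserves the law of $T$ and the value of $s_T$, so $p_j=p_{j'}$. We may therefore define a loss by $\ell(\theta,s_j)=p_j(\theta|s)$, with $\ell=0$ off the pool. Apply the certificate to this loss and to the distribution $\frac1M\sum_j\delta_{s_j}$.

Every $\theta$ has true risk $b=n/M$. An i.i.d.\ sample is obtained by drawing $n$ indices with replacement. They are distinct with probability at least $1-n^2/(2M)\ge\frac12$, and on that event they have the law of $T$. Since $\ell\ge0$, the expected empirical risk $a$ satisfies
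\begin{equation}\label{eq:attack}
a\ge\frac1{2n}\,\E_T\sum_\theta q(\theta|s_T)\sum_{j\in T}p_j(\theta|s)=\frac{V(s)}{2n}.
\end{equation}
For $u\ge0$, the variational formula for relative entropy gives
\[
\kl(a\|b)\ge ua-\ln\big(1+b(e^u-1)\big)\ge ua-b(e^u-1).
\]
Take $u=\ln(1+M/n^2)$, so that $nb(e^u-1)=1$. Then $k\ge uV(s)/2-1$.
\end{proof}

\begin{lemma}[The Overlap Bounds Fluctuations]\label{lem:tensor}
Let $s\in\cZ^M$ have independent coordinates, and write $f_\theta=f_M(\theta|s)$.
\begin{enumerate}
\item[(a)] $\sum_\theta\Var\sqrt{f_\theta}\le v_M$.
\item[(b)] If each $s_j$ is a uniform choice from a fixed list of $m$ entries, then $\sum_\theta\Ent f_\theta\le2(2+\ln m)\,v_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $(1-p_j)f_\theta=\E_T[q(\theta|s_T)\one\{j\notin T\}]$ does not depend on $s_j$. Hence
\[
\Var_j\sqrt{f_\theta}\le\E_j\Big(\sqrt{f_\theta}-\sqrt{(1-p_j)f_\theta}\Big)^2\le\E_j[f_\theta\,p_j^2],
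\]
because $1-\sqrt{1-p}\le p$. Summing gives
\begin{equation}\label{eq:local}
\sum_\theta\sum_j\E\Var_j\sqrt{f_\theta}\le v_M .
\end{equation}
Tensorization of variance proves (a).

For (b) we need two elementary inequalities. First, any bounded $F\ge0$ with mean $\bar F$ satisfies
\begin{equation}\label{eq:hel}
\E\big(\sqrt F-\sqrt{\bar F}\big)^2=2\sqrt{\bar F}\,\big(\sqrt{\bar F}-\E\sqrt F\big)\le2\Var\sqrt F .
\end{equation}
Second, $\psi(x)=x\ln x-x+1$ satisfies
\begin{equation}\label{eq:psi}
\psi(x)\le(2+\ln m)(\sqrt x-1)^2\qquad(0\le x\le m).
\end{equation}
To check this, put $x=y^2$. For $y\ge1$, the function $(2+2\ln y)(y-1)^2-\psi(y^2)$ and its derivative vanish at $1$, and its second derivative is $6-4/y-2/y^2\ge0$. For $0<y\le1$, put $t=1/y$. Then $[2(y-1)^2-\psi(y^2)]/y^2=3-4t+t^2+2\ln t$, which vanishes at $t=1$ and is nondecreasing. The case $x=0$ is immediate.

In case (b) we have $f_\theta\le m\bar f$, where $\bar f=\E_jf_\theta$. By \eqref{eq:psi} and \eqref{eq:hel},
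\[
\Ent_jf_\theta=\bar f\,\E_j\psi(f_\theta/\bar f)\le2(2+\ln m)\Var_j\sqrt{f_\theta},
\]
with both sides zero if $\bar f=0$. Tensorization of entropy and \eqref{eq:local} finish the proof.
\end{proof}

Now fix $\cD$ and $B$, and let $f_\infty$ be the mass function of $\cA_\#\cQ_\cD$. For $S\sim\cD^M$ and $\theta\sim f_M(\cdot|S)$, define
\[
\iota_M=\ln\frac{f_M(\theta|S)}{f_\infty(\theta)},\qquad J(M)=\E\min\{(\iota_M)_+,B\}.
\]

\begin{lemma}[Changing the Pool Size]\label{lem:scales}
For $M\ge n^2$ and every integer $m\ge2$,
\begin{align}
J(M)&\le J(mM)+2(2+\ln m)\,v_M+2,\label{eq:step}\\
J(M)&\le\ln4+8B\,v_M.\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde S$ be an $M\times m$ array of i.i.d.\ examples. Form $S$ by choosing one entry uniformly and independently from each row, so that $S\sim\cD^M$. Draw $T$, and then $\theta\sim q(\cdot|S_T)$. Let $g(\cdot)=\E[f_M(\cdot|S)\mid\tilde S]$. We decompose
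\[
\iota_M=\ln\frac{f_M(\theta|S)}{g(\theta)}+\ln\frac{g(\theta)}{f_{mM}(\theta|\tilde S)}+\ln\frac{f_{mM}(\theta|\tilde S)}{f_\infty(\theta)}=:X_1+X_2+X_3 .
\]

\emph{First term.} Given $\tilde S$, the mean of $X_1$ is $\sum_\theta\Ent f_\theta$. By Lemma~\ref{lem:tensor}(b), this is at most $2(2+\ln m)v_M$. Also $\E(X_1)_-\le\E e^{-X_1}\le1$. Hence $\E(X_1)_+\le2(2+\ln m)v_M+1$.

\emph{Second term.} The function $g$ averages $q$ over all $n$-tuples of array positions in distinct rows. The function $f_{mM}$ averages $q$ over all $n$-tuples of distinct positions. The former tuples make up a fraction at least $1-\binom n2\frac{m-1}{mM-1}\ge\frac12$ of the latter. Hence $g\le2f_{mM}(\cdot|\tilde S)$, and $X_2\le\ln2$.

\emph{Third term.} The entries of $\tilde S$ are i.i.d., and $f_{mM}$ is symmetric in them. Therefore the conditional law of $X_3$, given the tuple of positions used to generate $\theta$, is the same for every tuple of distinct positions. So $X_3$ has the law of $\iota_{mM}$.

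Since $\min\{(\iota_M)_+,B\}\le(X_1)_++\ln2+\min\{(X_3)_+,B\}$, we obtain \eqref{eq:step}.

For \eqref{eq:top}, take $S\sim\cD^M$ and note that $\E f_\theta=f_\infty(\theta)$. Whenever $f_\theta>4f_\infty(\theta)$, we have $f_\theta\le4(\sqrt{f_\theta}-\sqrt{f_\infty(\theta)})^2$. By \eqref{eq:hel} and Lemma~\ref{lem:tensor}(a),
\[
\Pr[\iota_M>\ln4]=\sum_\theta\E\big[f_\theta\one\{f_\theta>4f_\infty(\theta)\}\big]\le8\sum_\theta\Var\sqrt{f_\theta}\le8v_M .
\]
Finally, $J(M)\le\ln4+B\Pr[\iota_M>\ln4]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Starting from $M_0=N$, define
\[
r_i=M_i/n^2\ge1,\qquad u_i=\ln(1+r_i),\qquad m_i=\lceil r_i\rceil+2,\qquad M_{i+1}=m_iM_i .
\]
Then $1+r_{i+1}\ge(1+r_i)^2$, so $u_i\ge2^i\ln2$. Also $m_i\le r_i+3\le(1+r_i)^2$, so $\ln m_i\le2u_i$. By \eqref{eq:step} and Lemma~\ref{lem:overlap},
\[
J(M_i)-J(M_{i+1})\le8(k+1)\Big(1+\frac1{u_i}\Big)+2\le22(k+1).
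\]
At $t=\lceil\log_2B\rceil$ we have $u_t\ge B\ln2$. Then \eqref{eq:top} gives $J(M_t)\le\ln4+16(k+1)/\ln2\le25(k+1)$. Summing,
\begin{equation}\label{eq:J}
J(N)\le25(k+1)(t+1)\le25(k+1)\log_2(4B).
\end{equation}
This holds for every learning algorithm, whatever the size of its range.

(i) Suppose that $|\Theta|\le2^B$. We have $\iota_N\le-\ln f_\infty(\theta)$, and $\theta$ has law $f_\infty$. Hence $\Pr[\iota_N>B+x]\le2^Be^{-B-x}\le e^{-x}$ for $x\ge0$. The expected divergence is therefore $\E\iota_N\le J(N)+1$.

(ii) Apply \eqref{eq:J} to the generating partitions of $\Omega$ and use bounded convergence. This gives the stated inequality, with $\iota=+\infty$ on the singular part. Dividing by $B$ and letting $B\to\infty$ shows that the singular part has probability zero.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:cmi}]
By definition, $\mathrm{CMI}(\cQ^N)$ is the supremum, over fixed $N\times2$ arrays, of the mutual information between $W$ and a uniform choice of one entry per row. Lemma~\ref{lem:tensor}(b) with $m=2$, applied along the generating partitions, bounds it by $2(2+\ln2)v_N$. Under the gap assumption, \eqref{eq:attack} and $a\le n/N+\gamma$ give $v_N\le2(n\gamma+1)$. Under Definition~\ref{def:avg}, Lemma~\ref{lem:overlap} gives $v_N\le2(k+1)/\ln2$.
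\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Characterization)}\label{app:exact}

\paragraph{Part (i): Necessity.}
Take a measurable partition $E_1,\dots,E_r$ of $\Omega$ and distributions $\cD_1,\dots,\cD_r$. Let $\cD$ be their average, and let $g_j=d\cD_j/d\cD\in[0,r]$. Choose $0<\epsilon\le1/r$ with $e^k\epsilon^n<1$. Let $\cA(w)=j$ on $E_j$, and let $\ell(j,z,\xi)=\one\{\xi>\epsilon g_j(z)\}$. Every model has true risk $1-\epsilon$, and
\[
\Pr[\hat R_S(\theta)=0]=\sum_j\E_{S\sim\cD^n}\Big[\cQ(S)(E_j)\prod_{i=1}^n\epsilon g_j(z_i)\Big]=\epsilon^n\sum_j\cQ_{\cD_j}(E_j).
\]
On this event $n\,\kl_+=n\ln(1/\epsilon)$. The certificate therefore bounds its probability by every $\delta\in(e^k\epsilon^n,1)$. Hence $\sum_j\cQ_{\cD_j}(E_j)\le e^k$.

Define $\mu(E)=\sup\sum_j\cQ_{\cD_j}(E_j)$, over finite measurable partitions of $E$ and all choices of distributions. Joining partitions shows that $\mu$ is superadditive on disjoint sets. Splitting each $E_j$ shows that it is countably subadditive. Thus $\mu$ is a measure. It dominates every $\cQ_\cD$, and $1\le\mu(\Omega)\le e^k$. Take $\cP_0=\mu/\mu(\Omega)$.

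\paragraph{Part (i): Sufficiency.}
Let $t=k+\ln(1/\delta)>0$. Fix $\theta\in\Theta$, put $b=R(\theta)$, and let $F_\theta$ be the event $n\,\kl_+(\hat R_S(\theta)\|b)>t$. It is null if $b=1$ or if $n\,\kl(0\|b)\le t$. Otherwise $F_\theta=\{\hat R_S(\theta)<a\}$, where $a\in(0,b)$ solves $n\,\kl(a\|b)=t$.

Let $\lambda=\ln\frac{b(1-a)}{a(1-b)}>0$. By convexity of the exponential,
\[
c:=\E_{z,\xi}\,e^{\lambda(a-\ell(\theta,z,\xi))}\le e^{\lambda a}(1-b+be^{-\lambda})=e^{-t/n}.
\]
Let $\cD_\theta$ have density $c^{-1}\E_\xi e^{\lambda(a-\ell(\theta,z,\xi))}$ with respect to $\cD$. Since $\one_{F_\theta}\le\prod_ie^{\lambda(a-\ell(\theta,z_i,\xi_i))}$,
\[
\Pr[\cA(W)=\theta,\ F_\theta]\le c^n\,\cQ_{\cD_\theta}(\cA^{-1}\theta)\le e^{k-t}\,\cP_0(\cA^{-1}\theta).
\]
Summing over $\theta$ gives $\delta$.

\paragraph{Part (ii).}
Fix $\cA$, let $\pi_0=\cA_\#\cP_0$, and use the notation $q,f_N$ of Appendix~\ref{app:main}. Draw $S\sim\cD^N$ and $T$. Put $X=S_T$ and draw $\theta\sim q(\cdot|X)$. Then $f_N(\theta|S)=\E_{T'}\,q(\theta|S_{T'})$ for an independent copy $T'$ of $T$.

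Record the \emph{pattern} $\sigma\in([n]\cup\{*\})^n$ of $T'$, where $\sigma_i=r$ if $T'_i=T_r$, and $\sigma_i=*$ if $T'_i\notin T$. Given $(X,\theta,\sigma)$, the starred entries of $S_{T'}$ are i.i.d.\ from $\cD$, and each other entry equals $X_{\sigma_i}$. Write $(a)_j=a(a-1)\cdots(a-j+1)$. A possible pattern with $j$ unstarred entries has probability
\[
\frac{(N-n)_{n-j}}{(N)_n}\le\frac{(N-n)_n}{(N)_n}\,(N-2n)^{-j}\le\Big(1-\frac nN\Big)^n(N-2n)^{-j}.
\]

Compare this with $n$ i.i.d.\ draws from the mixture
\[
\cD_X=\frac{\sum_{r=1}^n\delta_{X_r}+(N-2n)\,\cD}{N-n}.
\]
The mixture components chosen by these draws form the pattern $\sigma$ with probability $(N-2n)^{n-j}/(N-n)^n$. Given the pattern, the draws have the same law as $S_{T'}$. For every pattern, the ratio of the two probabilities is at most
\[
\Big(\frac{(N-n)^2}{N(N-2n)}\Big)^n\le e^\eta,\qquad\eta:=\frac{n^3}{N(N-2n)} .
\]
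By \eqref{eq:dom}, it follows that
\[
\E[f_N(\theta|S)\mid X,\theta]\le e^\eta\,\cA_\#\cQ_{\cD_X}(\theta)\le e^{k+\eta}\,\pi_0(\theta).
\]
Jensen's inequality now gives
\[
\E\exp\KL\big(f_N(\cdot|S)\,\|\,\pi_0\big)\le\E\big[f_N(\theta|S)/\pi_0(\theta)\big]\le e^{k+\eta}.
\]
Apply this to the generating partitions of $\Omega$ and use monotone convergence. \qed

\subsection{Proof of Corollary~\ref{cor:littlestone} (Learnability Barrier)}\label{app:cor}

We use the following known result. Suppose that, for all $\epsilon,\beta,\rho>0$, a class on a countable domain has an $(\epsilon,\beta)$-PAC learner whose output laws on two independent samples are within expected total variation $\rho$, for every distribution. Then the class is PAC learnable with approximate differential privacy \citep{kalavasis2023}, and so has finite Littlestone dimension \citep{alon2019}.

Let $S,S'\sim\cD^M$ be independent, with $M\ge n^2$. Total variation between mass functions is at most the $\ell_2$ distance between their square roots. Lemma~\ref{lem:tensor}(a) and Lemma~\ref{lem:overlap}, applied along the generating partitions, therefore give
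\[
\E\,\mathrm{TV}\big(\cQ^M(S),\cQ^M(S')\big)\le\sqrt{\frac{4(k+1)}{\ln(1+M/n^2)}} .
\]
This is at most $\rho$ for large $M$, uniformly in $\cD$. Mapping draws to classifiers cannot increase total variation. Replacing $\cQ$ by $\cQ^M$ does not change the law of the classifier, so accuracy is preserved. The cited result applies. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} (Sharpness)}\label{app:sharp}

\paragraph{Part (i): Hashing the Sample.}
Let $\cZ=[n^4]$ and $x=24\ln n/n$. Let $K$ be the largest power of two not exceeding $x^{-(n-1)}/(2n)$. For large $n$ we have $2\le K\le n^n$. Let $h$ be a pairwise independent uniform hash function from $n$-subsets of $\cZ$ to $[K]$. A truncated random affine map over a binary field provides one with $\mathcal{O}(n\ln n)$ bits. The posterior outputs $W=(h,Y)$, where $Y=h(\{z_1,\dots,z_n\})$ if the examples are distinct, and $Y$ is independent and uniform otherwise.

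\emph{The certificate.} Fix any $\cD$, and let $\cD(S)$ be the mass of the set $\{z_1,\dots,z_n\}$. Suppose that the examples are distinct and $\cD(S)>x$. Then one half of the sample has mass above $x/2$, and the other half, of size at least $n/3$, avoids it. This has probability at most $2e^{-xn/6}=2n^{-4}$.

We follow the proof of the leftover hash lemma \citep{ill1989}. Let $Y'$ be computed with the same $h$ from a sample that shares $z_1$ and is otherwise independent. Given both samples, $Y'=Y$ with probability $1/K$, unless they form the same $n$-element set. Hence
\[
K\Pr[Y'=Y\mid S]\le1+K\,\cD(S)^{n-1}\one\{z_1,\dots,z_n\text{ distinct}\}.
\]
Let $P(\cdot|h,z_1)$ be the conditional mass function of $Y$, so that $\Pr[Y'=Y\mid S]=\E[P(Y|h,z_1)\mid S]$. By Jensen's inequality given $S$,
\begin{equation}\label{eq:hash}
\ln K-H(Y|h,z_1)=\E\ln\big(K\,P(Y|h,z_1)\big)\le Kx^{n-1}+2n^{-4}\ln(1+K)\le\frac1n .
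\end{equation}
Thus $I(W;z_1)=I(Y;z_1|h)\le1/n$, and likewise for every $z_i$. By \eqref{eq:forward}, there is an averaged certificate of size $1$.

\emph{The information.} Let $\cD$ be uniform and $S\sim\cD^N$. By \eqref{eq:hash}, $H(Y|h)\ge\ln K-1/n$. Given $h$ and $S$, the set of selected indices determines $Y$ unless two selected examples coincide, which has probability at most $n^{-2}$. Therefore
\[
I_N=H(Y|h)-H(Y|h,S)\ge\ln K-\frac1n-\ln\binom Nn-\frac{\ln K}{n^2}\ge n\ln\frac{n}{eNx}-\mathcal{O}(\ln n).
\]
For $N\le n^2/(200\ln n)$, the logarithm is at least $\ln\frac{200}{24e}>1.1$. Hence $I_N\ge n$ for large $n$.

\paragraph{Part (ii): Revealing a Random Number of Digits.}
Let $\cZ=[0,1)$, and draw $G$ with $\Pr[G=j]=2^{-j}$ for $j\ge1$. If $G\le L$, output the first $k2^G$ binary digits of $z_1$. Otherwise output the empty string. There are at most $2^{k2^L+1}$ outputs.

\emph{The certificate.} Fix $\cD$, and write $\phi(w,z)=\ell(\cA(w),z)$. Put $a=\E\phi(W,z_1)$ and $b=\E\phi(W,z')$, where $z'\sim\cD$ is independent. The expected empirical risk is $(a+(n-1)b)/n$, and the expected true risk is $b$. By convexity, it suffices to show that $\kl(a\|b)\le16k$.

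The likelihood ratio of $(W,z_1)$ with respect to $(W,z')$ is the reciprocal of the $\cD$-mass of the dyadic interval named by $W$. Suppose that $a>0$, and let $j_0=\lceil\log_2(4/a)\rceil$. Then $\Pr[G>j_0]\le a/4$ and $2^{j_0}\le8/a$. Given $G=j$, the ratio exceeds $2^{k2^j}\cdot4/a$ with probability at most $a/4$. So, outside an event of probability $a/2$, the ratio is at most $\Lambda=2^{8k/a}\cdot4/a$. Hence $a\le a/2+\Lambda b$, and
\[
a\ln\frac ab\le a\ln(2\Lambda)=8k\ln2+a\ln\frac8a\le8k .
\]
The same argument for $1-\phi$ bounds the other term of $\kl(a\|b)$.

\emph{The information.} Let $\cD$ be uniform. The length of $W$ is independent of $S$. Given $G=j\le L$, the output has entropy $k2^j\ln2$, and given also $S$, it takes at most $N$ values. Thus $I_N\ge\sum_{j\le L}2^{-j}(k2^j\ln2-\ln N)\ge kL\ln2-\ln N$.

\paragraph{Part (iii): A Perfect Hash Function.}
Let $\cZ=[n^2]$, and let $U$ be the uniform law on maps $h:\cZ\to[n]$ whose fibers all have size $n$. If the examples are distinct, output $h\sim U$ conditioned on being injective on them. Otherwise output $\bot$.

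\emph{The certificate.} The conditioning event has probability $p=n!\,n^n/(n^2)_n\ge n!/n^n$. By the inequality of arithmetic and geometric means, every $\cD$ satisfies
\[
\cQ_\cD(h)=\frac{U(h)}p\;n!\prod_{a=1}^n\cD\big(h^{-1}(a)\big)\le U(h).
\]
So \eqref{eq:dom} holds with $\cP_0=(U+\delta_\bot)/2$ and $k=\ln2$.

\emph{The information.} Let $\cD$ be uniform, so that $\Pr[W\ne\bot]\ge\frac12$. Fix $h$, and let $c_a$ count the examples of $S$ in fiber $a$. Under $\cD^N$, the counts have the uniform multinomial law $\nu_0$ with $N$ trials. Given $W=h$, their law $\nu$ is that of $(1,\dots,1)$ plus a uniform multinomial with $N-n$ trials. By data processing, $I_N\ge\frac12\KL(\nu\|\nu_0)$.

Let $\mu=N/n\ge1$ and $\chi=\sum_a(c_a-\mu)^2/\mu$. Under $\nu$, each count has mean $\mu$ and variance at most $\mu-1$, so $\E_\nu\chi\le n-n/\mu$.

The law $\nu_0$ is that of independent $\mathrm{Poisson}(\mu)$ counts conditioned on summing to $N$, an event of probability at least $1/(e\sqrt N)$. For a Poisson count, $(c_a-\mu)^2/\mu$ has mean $1$ and second moment $3+1/\mu\le4$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
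\[
\E_{\nu_0}e^{-\lambda\chi}\le e\sqrt N\,\exp(-n\lambda+2n\lambda^2)\qquad(\lambda\ge0).
\]
The variational formula with $\lambda=1/(4\mu)$ now yields
\[
\KL(\nu\|\nu_0)\ge-\lambda\E_\nu\chi-\ln\E_{\nu_0}e^{-\lambda\chi}\ge\frac{n}{8\mu^2}-\ln(e\sqrt N).
\]
Since $n/\mu^2=n^3/N^2$, the claim follows. \qed

\end{document}
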